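\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{example}[proposition]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\ff}{\bm{f}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\im}{im}

\title{An Exponential Degree Lower Bound for the Interior\\
in Generic One Block Quantifier Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

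\begin{document}
\maketitle

\begin{abstract}
One block quantifier elimination describes the projection of a real
algebraic set on a space of parameters. For a generic system of $s$
equations of degree $D$, with $n$ quantified variables and $t$
parameters, Le and Safey El Din describe a \emph{dense subset of the
interior} of this projection with polynomials of degree at most
$\cD=2(n+s)D^s(D-1)^{n-s+1}\binom ns$. This bound does not depend on
$t$.

We prove that their result cannot be extended to the interior itself,
even if $\cD$ is replaced by any fixed power of $\cD$. Let $D\ge4$ be
even, $n$ be odd and large, $s=n-2$ and $t\ge n^2-n$. For all systems
in a non-empty Euclidean open set, every quantifier-free formula
defining the interior of the projection contains a polynomial of
degree at least $2^{(1/16-o(1))n^2}$. For fixed $D$ this is
$\cD^{\Omega(n)}$, and for $t=n^2-n$ it is exponential in $t$. The
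formula may have any length and any real coefficients. As the systems
fill an open set, no genericity assumption can exclude them.
\end{abstract}

\section{Introduction}
\label{section:intro}

\paragraph*{Problem statement.}
Consider $\ff=(f_1,\ldots,f_s)\in\RR[\bx,\by]_{\le D}^s$, with
quantified variables $\bx=(x_1,\ldots,x_n)$ and parameters
$\by=(y_1,\ldots,y_t)$. We write $\cV_\RR$ for its set of real zeros
and $\pi$ for the map $(\bx,\by)\mapsto\by$. The interior $I_{\ff}$ of
$\pi(\cV_\RR)$ is the set of parameters for which the system has a real
solution, and still has one after any small enough error on the
parameters.

A \emph{formula} is a finite Boolean combination of sign conditions on
polynomials of $\RR[\by]$. Its \emph{degree} is the largest degree of
these polynomials. Classical quantifier elimination asks for a formula
defining $\pi(\cV_\RR)$. The variant of \cite{LS21} asks for a formula
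defining a dense subset of $I_{\ff}$. We study the degree needed to
define $I_{\ff}$, which lies between these two sets.

\begin{example}
For $x^4+y_1x^2+y_2=0$, the interior of the projection is defined by
$(y_2<0)\vee(y_1<0\wedge4y_2<y_1^2)$. The same formula with weak
inequalities defines the projection. An answer to the variant may omit
the half-line $y_2=0$, $y_1<0$, on which the equation has a double
root.
\end{example}

\paragraph*{Prior works.}
By \cite{BPR96} (see \cite[Theorem 14.16]{BPR}), the projection has a
formula of degree $D^{O(n)}$, whatever the number of parameters.
Applied to the definition of an interior point, the same theorem gives
the degree $D^{O(nt)}$ for $I_{\ff}$. Hong and Safey El Din \cite{HS12}
relaxed the specification of the output in order to obtain practical
algorithms. Using the parametric Hermite matrices of \cite{LS22}, Le
and Safey El Din \cite[Theorem 1]{LS21} solve the above variant, for
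$\ff$ in a non-empty Zariski open set, with formulas of degree at most
\[\cD=2(n+s)\,D^s(D-1)^{n-s+1}\binom ns.\]
Gaillard and Safey El Din \cite{GS24} extend the underlying real root
classification to inequalities, again on a dense set of parameters.

The doubly exponential lower bounds of \cite{DH88} use special inputs
and many alternations of quantifiers. For generic inputs, the usual
source of degree lower bounds is the algebraic boundary, whose
equations must occur as factors in any description \cite{Ave09}; see
\cite{Nie12,FS18} for computations of its degree. This argument cannot
give more than $\cD$ here, since the hypersurfaces that separate
$I_{\ff}$ from its exterior also occur in every answer to the variant.
The complexity of problems defined by closures and interiors is studied
in \cite{BC09}, in the worst case. Solvability under all small
\emph{continuous} perturbations is governed by homotopy theory
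\cite{FK15,CL17}, whereas our perturbations only move the coefficients.
We know of no earlier lower bound that separates $I_{\ff}$ from its
dense subsets for generic $\ff$.

\paragraph*{Main results.}
We show that the interior can need a much larger degree than both the
projection and the output of \cite{LS21}.

\begin{theorem}
\label{thm:main}
Let $D\ge4$ and $k\ge4$ be even, and let $n$ be odd with
$n\ge4k+6\sqrt n+9$. Let $s=n-2$ and $t\ge n^2-n$. There is a non-empty
Euclidean open subset $\mathcal U$ of $\RR[\bx,\by]_{\le D}^s$ such
that, for all $\ff\in\mathcal U$, every formula defining the interior
of $\pi(\cV_\RR)$ has degree at least $2^{k(k-1)}$.
\end{theorem}

One can take $k=n/4-O(\sqrt n)$, while $\cD\le2n^3D^{n+1}$. For fixed
$D$, $t=n^2-n$ and generic $\ff\in\mathcal U$, the degrees compare as
follows.
\begin{center}
\begin{tabular}{lll}
\hline
Set to define & Degree & \\
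\hline
some dense subset of $I_{\ff}$ & at most $\cD=2^{O(n)}$ & \cite{LS21}\\
$I_{\ff}$ & at least $2^{(1/16-o(1))t}=\cD^{\Omega(n)}$ &
Theorem~\ref{thm:main}\\
$\pi(\cV_\RR)$ & at most $2^{O(n)}$ & \cite{BPR96}\\
\hline
\end{tabular}
\end{center}
Every non-empty Zariski open set of systems contains elements of
$\mathcal U$ with rational coefficients. So the passage to a dense
subset in \cite{LS21} is necessary, whichever algorithm and genericity
assumption one uses.

The bound cannot hold for all generic real systems, since those without
real zeros also contain an open set. The parity of $D$ is needed too:
for odd $D$, a generic system projects onto $\RR^t$. We prove nothing
for $D=2$, for other values of $s$ or for smaller $t$. We also do not
close the gap between the lower bound $2^{\Omega(n^2)}$ of the table
and the upper bound $D^{O(nt)}=2^{O(n^3)}$.

The proof looks at the parameters for which the constant and linear
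terms in $\bx$ vanish. Such parameters survive perturbations of $\ff$.
Whether they belong to $I_{\ff}$ depends on whether small terms of
degree at most one can remove the zero $\bx=0$. We choose the quadratic
part so that it almost vanishes on a rigid cone, which makes linear
terms useless. The question for constant terms then becomes a linear
program. It is feasible on one side of the hypersurface
\[u_1^{1/2^k}+\cdots+u_k^{1/2^k}=k,\]
where the $u_i$ are parameters of the quadratic part. The cohomological
reason for the rigidity is due to Schlessinger \cite{Sch73} and Mumford
\cite{Mum73}, and the use of repeated squaring is classical
\cite{DH88}.

\paragraph*{Structure of the paper.}
Section~\ref{section:prelim} fixes the terminology.
Section~\ref{section:rigid} gives a criterion for a zero of a quadratic
map to persist, and constructs the rigid cone. In
Section~\ref{section:family}, we describe our family of quadratic maps
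and prove its properties. Section~\ref{section:degree} transfers them
to generic systems and proves Theorem~\ref{thm:main}.

\section{Preliminaries}
\label{section:prelim}

\paragraph{Quadratic maps.}
Zeros of real maps are real unless stated otherwise. A zero is
\emph{regular} if the differential there is surjective. Regular zeros
survive small perturbations of the coefficients.

A \emph{quadratic map} $g:\RR^n\to\RR^s$ is a tuple of quadratic forms.
Its differential satisfies $\dd g_z(a)=\dd g_a(z)$ and
$g(z+a)=g(z)+\dd g_z(a)+g(a)$. We put
$T_g=\{\dd g_a\mid a\in\RR^n\}\subset\mathrm{Hom}(\RR^n,\RR^s)$. We say
that $g$ is
\begin{itemize}
\item \emph{anisotropic} if $0$ is its only zero;
\item \emph{removable} if it is anisotropic and $g+c$ has no zero for
some $c\in\RR^s$;
\item \emph{covering} if $g+c$ has a regular zero for every $c\ne0$;
\item \emph{persistent} if $\dim T_g=n$ and $T_g$ has a complement
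$\Lambda$ such that $g+\ell+c$ has a regular zero for every non-zero
$(\ell,c)\in\Lambda\times\RR^s$.
\end{itemize}
These four properties are open. For the second one, note that it
amounts to $g(\bx)+\mu c\ne0$ on the compact set $|\bx|^2+\mu=1$,
$\mu\ge0$. For the last two, a scaling of $\bx$ reduces the pairs
$(\ell,c)$ to the compact set $|\ell|+|c|^{1/2}=1$.

\paragraph{Semi-algebraic triviality.}
We use Hardt's theorem \cite[Theorem 9.3.2]{BCR}. Given finitely many
semi-algebraic subsets of $\RR^a\times\RR^b$, there is a finite
semi-algebraic partition of $\RR^a$ such that, over each piece, the
projection to $\RR^a$ has a topological trivialization in which all
these subsets are products.

\paragraph{Bertini's theorem.}
Let $X$ be a reduced and irreducible complex variety, and let
$\varphi:X\to\CC^a$ be a morphism whose image has dimension at least
$2$. Then the preimage of a generic affine hyperplane is reduced and
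irreducible \cite[Th\'eor\`eme 6.3]{Jou83}.

\section{Persistent zeros and rigid cones}
\label{section:rigid}

\subsection{Zeros coming from infinity}
When $g$ vanishes on a line, its perturbations may have zeros far away
along this line.

\begin{lemma}
\label{lemma:far}
Let $g$ and $G$ be quadratic maps. Let $M$ be a set of zeros $z$ of $g$
at which $\im\dd g_z$ is the kernel of a non-zero linear form
$\lambda_z$.
\begin{enumerate}
\item[(i)] Assume that for each $c\ne0$ there is $z\in M$ with
$\lambda_z(G(z))\,\lambda_z(c)<0$. Then $g+\varepsilon G$ is covering
for all small $\varepsilon>0$.
\item[(ii)] Assume that $g$ is covering, that $\dim T_g=n$ and that
$\lambda_z(G(z))\ne0$ on $M$. Assume also that every linear map $\ell$
with $\lambda_z(\ell(z))=0$ for all $z\in M$ lies in $T_g$. Then
$g+\varepsilon G$ is persistent for all small $\varepsilon>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
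In case (i), put $\Lambda=0$. In case (ii), let $\Lambda$ be a
complement of $T_g$; it is also a complement of $T_{g+\varepsilon G}$
for small $\varepsilon$. If the lemma fails, there are
$\varepsilon_j\to0^+$ and $(\ell_j,c_j)\in\Lambda\times\RR^s$ with
$|\ell_j|+|c_j|^{1/2}=1$ such that $F_j=g+\varepsilon_jG+\ell_j+c_j$
has no regular zero. Put
$r_j=|\ell_j|/\varepsilon_j+(|c_j|/\varepsilon_j)^{1/2}$. Along a
subsequence,
\[\frac{\ell_j}{\varepsilon_jr_j}\to\bar\ell\in\Lambda,\qquad
\frac{c_j}{\varepsilon_jr_j^2}\to\bar c,\qquad
|\bar\ell|+|\bar c|^{1/2}=1.\]
Take $z\in M$ and a complement $N$ of $\ker\dd g_z$. As polynomial maps
of $(\mu,a)\in\RR\times N$,
\[\frac{F_j\big(r_j(\mu z+\varepsilon_ja)\big)}{\varepsilon_jr_j^2}
\longrightarrow
\mu\,\dd g_z(a)+\mu^2G(z)+\mu\,\bar\ell(z)+\bar c.\]
Since $\dd g_z$ maps $N$ isomorphically onto $\ker\lambda_z$, the limit
has a regular zero as soon as
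\begin{equation}
\label{eq:scalar}
\lambda_z(G(z))\,\mu^2+\lambda_z(\bar\ell(z))\,\mu+\lambda_z(\bar c)
\end{equation}
has a simple non-zero real root. Then $F_j$ has a regular zero for
large $j$, which is a contradiction.

In case (i), we have $\bar\ell=0$ and $\bar c\ne0$, so the assumption
provides such a $z$. In case (ii), suppose first that $\bar c=0$. Then
$\bar\ell\notin T_g$, so $\lambda_z(\bar\ell(z))\ne0$ for some $z$, and
\eqref{eq:scalar} has a simple non-zero root. Suppose now that
$\bar c\ne0$. Then $\varepsilon_jr_j^2$ is bounded, so
$\varepsilon_jr_j\to0$ and $\ell_j\to0$. A subsequence of $F_j$ tends
to $g+c$ with $|c|=1$, which has a regular zero. This is again a
contradiction.
\end{proof}

\subsection{A rigid surface}
We now construct sets $M$ that satisfy the last assumption of
Lemma~\ref{lemma:far}(ii).

Fix an integer $q\ge2$. Let $Y=\PP^1\times\PP^1$ and $L=\cO(2q,2q)$.
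The sections of $L$ have the basis $\alpha^i\beta^j$, with $(i,j)$ in
$\square=\{-q,\ldots,q\}^2$. The torus $\TT=\{|\alpha|=|\beta|=1\}$ is
Zariski dense in $Y$. A section is \emph{real} if it is real-valued on
$\TT$. Let $\square_0\subset\square$ be the set of the $12q-3$ points
having a coordinate in $\{-q,0,q\}$.

A tuple $\iota$ of $\nu$ linearly independent real sections is
\emph{admissible} if its complex span contains the monomials indexed by
$\square_0$. We denote by $\mathcal I(\iota)$ the space of real
quadratic forms that vanish on $\iota(\TT)\subset\RR^\nu$.

\begin{lemma}
\label{lemma:rigid}
An admissible $\iota$ embeds $Y$ in $\PP^{\nu-1}$. For $g$ in a dense
open subset of $\mathcal I(\iota)^{\nu-2}$, the following holds. Let
$h:\RR^\nu\to\RR^{\nu-2}$ satisfy $h(z)\in\im\dd g_z$ for all
$z\in\iota(\TT)$. If $h$ is linear, then $h\in T_g$. If $h$ is
constant, then $h=0$.
\end{lemma}

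\begin{proof}
Let $z_0$ be the monomial at a corner of $\square$, and let $z_1,z_2$
be its neighbors on the two edges through it. The four charts
$z_0\ne0$ cover $Y$, and each is an affine plane with coordinates
$z_1/z_0$, $z_2/z_0$. Complete the monomials of the two edges to a
basis of the span of $\iota$. For every basis element $z$ other than
$z_0,z_1,z_2$, the product $z_0z$ is a quadratic form in the monomials
of these edges. If $z$ is itself on one of them, only monomials closer
to the corner are needed. These $\nu-3$ quadrics present the chart as a
graph. Hence $\iota$ is an embedding, and the quadrics through $Y$
generate $N^\vee\otimes L^2$, where $N$ is the normal bundle, of rank
$\nu-3$.

Let $\widehat T\subset\cO^\nu$ be the bundle of tangent spaces to the
cone over $Y$. There are exact sequences
\[0\to\widehat T\to\cO^\nu\to N\otimes L^{-1}\to0,\qquad
0\to L^{-1}\to\widehat T\to T_Y\otimes L^{-1}\to0.\]
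The differential of $g$ induces a map
$N\otimes L^{-1}\to L^{\oplus(\nu-2)}$, given by $\nu-2$ sections of
$N^\vee\otimes L^2$. Matrices of size $(\nu-2)\times(\nu-3)$ drop rank
in codimension $2$. Thus, for generic complex $g$, this map is
injective on all fibers outside a finite subset of $Y$. The complex
quadrics through $Y$ are spanned by $\mathcal I(\iota)$, so this holds
on a dense open set of real $g$.

Let $h$ be homogeneous of degree $1-j$, with $j\in\{0,1\}$. The matrix
$(\dd g_z\ \ h(z))$ has rank at most $\nu-3$ on $\TT$, hence on $Y$. So
$h$ comes from a section of $N\otimes L^{-1-j}$ defined outside a
finite set. This section extends to the smooth surface $Y$.

As $T_Y=\cO(2,0)\oplus\cO(0,2)$ and $q\ge2$, the bundle
$\widehat T\otimes L^{-j}$ is an iterated extension of line bundles
$\cO(a,b)$ with $a,b<0$. By the K\"unneth formula, its $H^1$ vanishes.
Our section therefore lifts to $H^0(L^{-j})^\nu$. For $j=1$ this space
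is zero, so $h=0$. For $j=0$ we obtain $a\in\CC^\nu$ with
$h(z)=\dd g_z(a)=\dd g_a(z)$ on $\iota(\TT)$. This set spans $\RR^\nu$,
so $h=\dd g_{\mathrm{Re}\,a}$.
\end{proof}

Next, we need equations whose real zeros form exactly such a cone. Let
$\square_0\subset A\subset\square$ with $A=-A$, and put $n_0=|A|$. We
identify $\RR^{n_0}$ with the space of complex vectors
$v=(v_{ij})_{(i,j)\in A}$ such that $v_{-i,-j}=\overline{v_{ij}}$, and
we write $\tau=v_{00}$. Setting $v_{ij}=\alpha^i\beta^j$ defines an
admissible tuple $\jmath$, and $\tau=1$ on $\jmath(\TT)$.

\begin{lemma}
\label{lemma:torus}
There are $P\in\mathcal I(\jmath)^{n_0-3}$ and $Q\in\mathcal I(\jmath)$
with the following properties.
\begin{enumerate}
\item[(i)] The zeros of $P$ are the multiples of the points of
$\jmath(\TT)$, and these points are regular zeros.
\item[(ii)] No non-zero vector lies in $\im\dd(P,Q)_v$ for all
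$v\in\jmath(\TT)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the real and imaginary parts of
\[\tau v_{i0}-v_{10}v_{i-1,0},\quad\tau v_{0i}-v_{01}v_{0,i-1}\quad
(2\le i\le q),\qquad
\tau v_{ij}-v_{i0}v_{0j}\quad(i>0,\ j\ne0),\]
together with $|v_{10}|^2-\tau^2$ and
$\sum_{(i,j)\ne(0,0)}(|v_{ij}|^2-\tau^2)$. These are $n_0-3$ forms. If
$\tau=0$, the last one gives $v=0$. If $\tau=1$, the displayed ones
define a graph over $(v_{10},v_{01})$, on which
$|v_{ij}|=|v_{10}|^{|i|}|v_{01}|^{|j|}$. The last two then cut out
$|v_{10}|=|v_{01}|=1$ transversally. This gives (i).

Property (i) survives a small perturbation inside
$\mathcal I(\jmath)^{n_0-3}$. Indeed, the real projective zero set
remains a connected compact surface, cut out transversally, and it
still contains $\jmath(\TT)$. So we may choose $(P,Q)$ in the dense set
of Lemma~\ref{lemma:rigid}, which gives (ii).
\end{proof}

\section{A family of quadratic maps}
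\label{section:family}

From now on, $n$, $s$ and $k$ are as in Theorem~\ref{thm:main}. We put
\[K=2^k,\qquad m=2k+2,\qquad n_0=n-2m-2,\qquad
\psi(u)=\sum_{i=1}^ku_i^{1/K}-k\]
for $u\in[1/2,2]^k$, and $u^*=(1,\ldots,1)$. Let $q$ be the least
positive integer with $(2q+1)^2\ge n$. Then $q\ge2$, the number $n_0$
is odd, and $n_0\ge6\sqrt n+3>12q-3$. So we can choose $A$ with $n_0$
elements. We fix $\jmath$, $P$ and $Q$ as in Lemma~\ref{lemma:torus}.

The goal of this section is the following statement.

\begin{proposition}
\label{prop:family}
There is a closed ball $\cB$ centered at $u^*$ with the following
property. Let $S\subset\cB$ be a finite set of points, each with
pairwise distinct coordinates and with $\psi\ne0$. Then there are
quadratic maps $g_u:\RR^n\to\RR^s$, depending affinely on $u$, such
that $g_u$ is
\begin{itemize}
\item anisotropic for all $u\in\cB$;
\item persistent for $u\in S$ with $\psi(u)<0$;
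\item removable for $u\in S$ with $\psi(u)>0$.
\end{itemize}
\end{proposition}

\subsection{Description}
We first build a finite set that carries the numbers $u_i^{1/K}$. The
indices of $\sigma=(\sigma_1,\ldots,\sigma_k)$ are taken modulo $k$.
Let $\sigma^{(i)}\in\{0,1\}^k$ have its ones in positions $i$ and
$i+1$. Put
\[U_u(\sigma)=\sum_iu_i\sigma_i\sigma_{i+1}
+(4k^2)^K\Big(\big(\textstyle\sum_i\sigma_i-2\big)^2
+\sum'\sigma_i\sigma_j\Big),\qquad\rho(\sigma)=U_u(\sigma)^{1/K},\]
where $\sum'$ runs over the pairs of distinct non-consecutive indices.
Then $\rho(\sigma^{(i)})=u_i^{1/K}$, and $\rho\ge4k^2$ at the other
points of $\{0,1\}^k$.

In the $m$ variables $w=(\sigma,b_0,\ldots,b_k,\zeta)$, consider the
$m$ polynomials
\begin{gather*}
\sigma_i^2-\sigma_i\ \ (1\le i\le k),\qquad b_0^2-1,\qquad
b_1^2-U_u(\sigma),\qquad b_{j+1}^2-b_0b_j\ \ (1\le j<k),\\
\zeta^2-C-b_0b_k+k\sigma_1\sigma_2.
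\end{gather*}
Here $C$ is a constant larger than $k+\rho(\sigma)$ for all
$u\in[1/2,2]^k$ and $\sigma\in\{0,1\}^k$. Let $R_u(\tau,w)$ be the
tuple of their homogenizations, and let $X_u$ be their set of zeros. A
point of $X_u$ is given by $\sigma\in\{0,1\}^k$, two signs $b_0$ and
$\chi$, and the sign of $\zeta$:
\[b_j=b_0\,U_u(\sigma)^{1/2^j}\ \ (1\le j<k),\qquad
b_k=\chi\,b_0\,\rho(\sigma),\qquad
\zeta^2=C+\chi\rho(\sigma)-k\sigma_1\sigma_2.\]
These zeros are regular, as the Jacobian matrix is triangular with
non-zero diagonal. Let $w^*$ be the one with $\sigma=0$ and all signs
positive. It does not depend on $u$.

We also use variables $p\in\CC^{k+1}=\RR^m$, with the real scalar
product $\langle\cdot,\cdot\rangle$. Let $\Pi$ be the set of solutions
of $p_j^2=\bar p_j$ for all $j$. These are the vectors whose entries
are $0$ or cube roots of unity, and they are regular solutions. Choose
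$B\in\mathrm{GL}(m,\RR)$ such that
\begin{equation}
\label{eq:B}
\langle p,B(w-w^*)\rangle\ne0\qquad
\text{for }p\in\Pi\setminus\{0\},\ w\in X_u\setminus\{w^*\}
\end{equation}
holds at $u=u^*$. We take for $\cB$ a closed ball in $[1/2,2]^k$,
centered at $u^*$, on which \eqref{eq:B} remains true.

Let $\eta>0$. In the $n$ variables $\bx=(v,\omega,\xi,w,p)$, with
$\tau=v_{00}$, define
\begin{multline*}
g_u^0=\Big(P(v),\ \ \omega^2-\tau^2,\ \ \tau\xi-\omega\zeta,\ \
R_u(\tau,w),\ \ (p_j^2-\tau\bar p_j)_j,\\
\langle p,B(w-\tau w^*)\rangle+\eta(\zeta^2-\xi^2)+Q(v)\Big).
\end{multline*}
This map has $n-2=s$ real components and is affine in $u$. We split a
vector $c\in\RR^s$ accordingly as $(c_P,c_\omega,c_\xi,c_R,c_p,c_s)$,
and we denote by $\ee$ the last basis vector of $\RR^s$.

At a zero of $g_u^0$ with $\tau=0$, the variables $v$, $\omega$, $w$,
$p$ and then $\xi$ vanish. By \eqref{eq:B}, the zeros with $\tau=1$
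form the set $M_u$ given by
\[v\in\jmath(\TT),\quad\omega=\pm1,\quad\xi=\omega\zeta,\quad
w\in X_u,\quad p\in\Pi,\quad\text{and}\quad(p=0\text{ or }w=w^*).\]
It is a finite disjoint union of tori. At $z\in M_u$, the first $s-1$
components of $g_u^0$ have independent differentials, even when $\tau$
is held fixed. Hence $\ker\dd(g_u^0)_z$ is the three-dimensional
tangent space to the cone over $M_u$, and
$\im\dd(g_u^0)_z=\ker\lambda_z$ for a unique linear form with
$\lambda_z(\ee)=1$. Define in the same way $\lambda_v^0$ for the map
$(P,Q)$. Let $J$ be the Jacobian matrix of $R_u(1,\cdot)$ at $w^*$. We
claim that
\begin{equation}
\label{eq:lambda}
\lambda_z(c)=\lambda^0_v(c_P,c_s)
+\eta\,(c_\omega\zeta^2+2c_\xi\omega\zeta)
+\langle\bar c_p,B(w-w^*)\rangle-\langle p,BJ^{-1}c_R\rangle.
\end{equation}
Indeed, choose a vector $\dot z$ with $\dot\tau=0$ such that the first
$s-1$ components of $\dd(g_u^0)_z(\dot z)+c$ vanish. The last component
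is then $\lambda_z(c)$. We have $2\omega\dot\omega=-c_\omega$ and
$\dot\xi=\dot\omega\zeta+\omega\dot\zeta-c_\xi$, which gives the second
term. If $w\ne w^*$, then $p=0$ and $\dot p=\bar c_p$, which gives the
third. If $p\ne0$, then $w=w^*$ and $\dot w=-J^{-1}c_R$, which gives
the fourth.

Finally, consider the quadratic form
\[E=b_0b_k-\frac{\rho(0)}{m}\,(\tau+\omega)\sum_j\mathrm{Re}\,p_j.\]
Let $M^*\subset M_u$ be the torus on which $\omega=1$, $w=w^*$ and
$p=(1,\ldots,1)$. Neither $E$ nor $M^*$ depends on $u$. The form $E$
vanishes on $M^*$ and has the sign $\chi$ on the rest of $M_u$.

\subsection{The two sides of the hypersurface}

\begin{lemma}
\label{lemma:negative}
Let $u\in\cB$ have pairwise distinct coordinates and satisfy
$\psi(u)<0$. For every $c\ne0$ there is $z\in M_u$ with
$E(z)\lambda_z(c)<0$.
\end{lemma}

\begin{proof}
Assume that $E(z)\lambda_z(c)\ge0$ on $M_u$. We show that $c=0$.

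Put $\kappa=\eta c_\omega$ and fix $v$. For given $\sigma$ and $\chi$,
there are eight points of $M_u$ with $p=0$, indexed by the signs of
$\omega$, $b_0$ and $\zeta$. By \eqref{eq:lambda}, the mean of
$\lambda_z(c)$ over them is
\[\theta(\sigma)+\kappa\,\big(\chi\rho(\sigma)-k\sigma_1\sigma_2\big),\]
where $\theta$ is an affine function independent of $\chi$. The product
of this mean by $\chi$ is non-negative for both values of $\chi$.
Therefore
\begin{equation}
\label{eq:LP}
|\theta(\sigma)-\kappa k\sigma_1\sigma_2|\le\kappa\rho(\sigma)
\qquad\text{on }\{0,1\}^k,
\end{equation}
and in particular $\kappa\ge0$. Since $k$ is even,
$\sum_i(-1)^i\theta(\sigma^{(i)})=0$. Applying \eqref{eq:LP} at the
points $\sigma^{(i)}$ gives $\kappa k\le\kappa\sum_iu_i^{1/K}$. As
$\psi(u)<0$, we get $\kappa=0$, and then $\theta=0$.

So all the means vanish. Since the eight terms of a mean have the same
weak sign, $\lambda_z(c)=0$ at all points of $M_u$ with $p=0$. Taking
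$w=w^*$ and $\omega=\pm1$, we find $c_\xi=0$ and
$\lambda_v^0(c_P,c_s)=0$ for all $v$. By Lemma~\ref{lemma:torus}(ii),
$(c_P,c_s)=0$.

Now the affine function $\langle\bar c_p,B(w-w^*)\rangle$ vanishes on
$X_u$. Changing the sign of $\zeta$, and then $\chi$, shows that it
involves neither $\zeta$ nor $b_k$. Changing the sign of $b_0$ shows
that its affine part in $\sigma$ and its part $\sum_{j<k}a_jb_j$ vanish
separately. The first one is then zero. For the second one, the
function $a_0+\sum_{0<j<k}a_jr^{1/2^j}$ has at most $k$ terms and the
$k$ distinct positive roots $r=u_i$. It is zero by Descartes' rule of
signs. Hence $c_p=0$.

Lastly, take $w=w^*$ and $\omega=-1$. Then $E>0$, so
$\langle p,BJ^{-1}c_R\rangle\le0$ for all $p\in\Pi$. The elements of
$\Pi$ span $\RR^m$ and have sum zero. Thus $c_R=0$.
\end{proof}

\begin{lemma}
\label{lemma:positive}
Let $u\in\cB$ satisfy $\psi(u)>0$. For all small $\eta>0$, there is
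$c\in\RR^s$ such that $g_u^0+c$ has no zero and $\lambda_z(c)$ has the
sign $\chi$ at every $z\in M_u$.
\end{lemma}

\begin{proof}
Consider the numbers
\[a_i=k\,\sigma^{(i)}_1\sigma^{(i)}_2
+(-1)^i\frac{k}{k+\psi(u)}\,u_i^{1/K}.\]
They satisfy $\sum_i(-1)^ia_i=0$ and $\sum_i|a_i|\le2k$. The recurrence
$\theta_1=0$, $\theta_{i+1}=a_i-\theta_i$ thus gives $\theta_{k+1}=0$
and $|\theta_i|\le2k$. The linear form
$\theta(\sigma)=\sum_i\theta_i\sigma_i$ takes the value $a_i$ at
$\sigma^{(i)}$, and
\[|\theta(\sigma)-k\sigma_1\sigma_2|<\rho(\sigma)
\qquad\text{on }\{0,1\}^k.\]
This holds at $\sigma^{(i)}$ because $\psi(u)>0$, and elsewhere because
$2k^2+k<4k^2$. So $\phi(w)=\theta(\sigma)+\zeta^2-C$ has the sign
$\chi$ on $X_u$.

Choose $c'\in\CC^{k+1}$ such that
$\langle\bar c',B(w-w^*)\rangle=\theta(\sigma)$ identically. Let
$c_\omega=1$, $c_p=\eta c'$ and $c_s=-\eta C$, the other entries of $c$
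being zero. By \eqref{eq:lambda}, $\lambda_z(c)=\eta\phi(w)$, which has
the required sign.

Suppose that $g_u^0+c$ has a zero. There, $\tau^2=\omega^2+1\ge1$, so
$\eta'=\eta/\tau^2$ lies in $(0,\eta]$. Write $\hat w=w/\tau$ and
$\hat p=p/\tau$. The equations give $Q(v)=0$, $\hat w\in X_u$ and
$\zeta^2-\xi^2=\hat\zeta^2$, and then
\[\hat p_j^2-\bar{\hat p}_j+\eta'c'_j=0,\qquad
\langle\hat p,B(\hat w-w^*)\rangle+\eta'(\hat\zeta^2-C)=0.\]
By the equations on the left, $\hat p=p^0+O(\eta')$ for some
$p^0\in\Pi$, and $\hat p=\eta'\bar c'+O(\eta'^2)$ if $p^0=0$. The
implied constants do not depend on $\eta$. If $p^0=0$ or $\hat w=w^*$,
the equation on the right reads $\eta'\phi(\hat w)=O(\eta'^2)$.
Otherwise it reads $\langle p^0,B(\hat w-w^*)\rangle=O(\eta')$. Both
are impossible for small $\eta$, the second one by \eqref{eq:B}.
\end{proof}

\subsection{Correctness of the construction}
We perturb $g_u^0$ in three stages. The first removes all the tori
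except $M^*$. The second moves $M^*$ so that it spans $\RR^n$ and
becomes rigid. The third removes this last torus.

\begin{proof}[Proof of Proposition~\ref{prop:family}]
Let $S_-$ and $S_+$ be the parts of $S$ where $\psi<0$ and $\psi>0$.
Fix $\eta$ such that Lemma~\ref{lemma:positive} holds for all
$u\in S_+$.

We have $M^*=\jmath(\TT)\times\{z^*\}$ for some $z^*\in\RR^{n-n_0}$.
Since $n\le(2q+1)^2$, there is a tuple $\iota'$ of $n-n_0$ real
sections that are linearly independent modulo the span of $\jmath$. For
$\gamma\ne0$, the tuple $\iota_\gamma=(\jmath,z^*+\gamma\iota')$ is
admissible. As $\gamma\to0$, the torus $\iota_\gamma(\TT)$ tends to
$M^*$ in the $C^1$ sense.

Every point of $\{-2q,\ldots,2q\}^2$ is the sum of a point $(\pm q,j)$
and a point $(i,\pm q)$ of $\square_0$. So there is a linear map
$\mathrm{lift}$, from real sections of $L^2$ to real quadratic forms in
$v$, with $\mathrm{lift}(F)\circ\jmath=F$. For a quadratic map $g$, put
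\[g^{[\gamma]}=g-\mathrm{lift}(g\circ\iota_\gamma)
\in\mathcal I(\iota_\gamma)^s.\]
This is linear in $g$, and $g^{[\gamma]}\to g$ as $\gamma\to0$ if $g$
vanishes on $M^*$. Our family is
\[\tilde g_u=(g_u^0+\delta E\,\ee)^{[\gamma]}+g',\qquad
g_u=\tilde g_u+\varepsilon|\bx|^2\ee,\]
with $g'\in\mathcal I(\iota_\gamma)^s$. For each small $\delta>0$, we
choose $\gamma$, $g'$ and $\varepsilon$, in this order, so small that
\begin{equation}
\label{eq:small}
0<\gamma,\varepsilon\le\delta\qquad\text{and}\qquad
|g_u-g_u^0-\delta E\,\ee|\le\delta^2\quad\text{for }u\in\cB,
\end{equation}
and subject to the conditions of the next paragraphs.

\emph{Persistence.} Let $u\in S_-$. By Lemmas~\ref{lemma:negative}
and~\ref{lemma:far}(i), the map $g_u^0+\delta E\,\ee$ is covering for
small $\delta$. Moreover $\dim T_{g_u^0}=n$, because a vector $a\ne0$
with $\dd(g_u^0)_a=0$ would be a zero of $g_u^0$ of rank $0$ instead of
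$s-1$. Hence, for small $\delta$ and then small $\gamma$ and $g'$, the
map $\tilde g_u$ is covering and $\dim T_{\tilde g_u}=n$. Also, its
first $s-1$ components have independent differentials on
$\iota_\gamma(\TT)$. Since $\tilde g_u$ vanishes on the cone over this
torus, the image of its differential there is a hyperplane not
containing $\ee$.

We choose $g'$ such that the finitely many $\tilde g_u$, $u\in S_-$,
lie in the dense open set of Lemma~\ref{lemma:rigid}. Then
Lemma~\ref{lemma:far}(ii) applies with $M=\iota_\gamma(\TT)$ and
$G=|\bx|^2\ee$. So $g_u$ is persistent for small $\varepsilon$.

\emph{Anisotropy and removability.} We show that both hold when
$\delta$ is small. Otherwise there are $\delta_j\to0$, unit vectors
$\bx_j$, points $u_j\in\cB$ and numbers $\mu_j\ge0$ such that the
family chosen for $\delta_j$ satisfies
\[g_{u_j}(\bx_j)+\mu_jc=0.\]
Here either all $\mu_j$ are zero, or all $u_j$ equal one point of $S_+$
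and $c$ is given by Lemma~\ref{lemma:positive}. The $\mu_j$ are
bounded, so we may assume that $(u_j,\bx_j,\mu_j)\to(u,\bx,\mu)$. Then
$g_u^0(\bx)+\mu c=0$, and Lemma~\ref{lemma:positive} forces $\mu=0$.
After rescaling $\bx_j$ and $\mu_j$, we may assume that $\tau=1$ at
$\bx_j$ and that $\bx_j\to z\in M_u$.

If $z\notin M^*$, put $G_j=g^0_{u_j}$. If $z\in M^*$, put
$G_j=\tilde g_{u_j}$. Using \eqref{eq:small}, we have respectively
\[-G_j(\bx_j)=\delta_j\big(E(z)\ee+o(1)\big)+\mu_jc
\qquad\text{and}\qquad
-G_j(\bx_j)=\varepsilon_j|\bx_j|^2\ee+\mu_jc.\]
In each case, $\lambda_z$ has the strict sign $\chi$ on the limiting
vectors that occur on the right. So $G_j(\bx_j)\ne0$ for large $j$, and
no limit of the directions of $G_j(\bx_j)$ lies in $\ker\lambda_z$.

On the other hand, $G_j\to g_u^0$, and $G_j$ vanishes on a torus in
$\{\tau=1\}$ that tends in the $C^1$ sense to the torus of $M_u$
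through $z$. Let $z_j$ be a point of this moving torus nearest to
$\bx_j$. Along a subsequence, $(\bx_j-z_j)/|\bx_j-z_j|$ tends to a unit
vector $a$. This vector is orthogonal to $M_u$ at $z$ and has
$\tau$-coordinate zero, so it is not in $\ker\dd(g_u^0)_z$. Therefore
\[\frac{G_j(\bx_j)}{|\bx_j-z_j|}\longrightarrow
\dd(g_u^0)_z(a)\in\ker\lambda_z\setminus\{0\},\]
which is a contradiction.
\end{proof}

\section{Degree analysis}
\label{section:degree}

Put $\Delta=K^{k-1}=2^{k(k-1)}$. Let $\cA$ be the space of affine maps
$\RR^n\to\RR^s$; its dimension is $s(n+1)=n^2-n-2$. Let $\cJ$ be the
space of polynomial maps $\RR^n\to\RR^s$ whose monomials have degrees
between $2$ and $D-1$. Every $\ff\in\RR[\bx,\by]^s_{\le D}$ decomposes
as
\begin{equation}
\label{eq:split}
\ff(\bx,\by)=H(\bx)+F_{\by}(\bx)+h_{\by}(\bx),\qquad
F_{\by}\in\cJ,\quad h_{\by}\in\cA,
\end{equation}
where $H$ is homogeneous of degree $D$ and does not depend on $\by$.
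For a given $H$, let
\[\Omega_H=\{(F,h)\in\cJ\times\cA\mid H+F+h\text{ has no zero}\}.\]
We call $F\in\cJ$ \emph{unstable} if $(F,0)$ lies in the Euclidean
closure of $\Omega_H$, and \emph{stable} otherwise.

\begin{lemma}
\label{lemma:stable}
Let $g$ be the quadratic part of $F\in\cJ$.
\begin{enumerate}
\item[(i)] If $g$ is persistent, then $F$ is stable.
\item[(ii)] If $g$ is removable, and if $H$ and $H+F$ vanish only at
$0$, then $F$ is unstable.
\end{enumerate}
Both assumptions are open conditions on $(H,F)$.
\end{lemma}

\begin{proof}
(i) We already know that persistence is open. Let $G_j=H+F_j+h_j$ with
$(F_j,h_j)\to(F,0)$. It suffices to show that some $G_j$ has a zero.
The map $a\mapsto\dd g_a$ is an isomorphism modulo $\Lambda$. By the
implicit function theorem, there are $a_j\to0$ such that
$\ell_j=\dd(G_j)_{a_j}$ lies in $\Lambda$ for large $j$. Put
$c_j=G_j(a_j)$, which we may assume non-zero, and
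$r_j=|\ell_j|+|c_j|^{1/2}$. Then $r_j\to0$. Along a subsequence,
$r_j^{-2}G_j(a_j+r_j\bx)$ tends to $g+\ell+c$ with
$0\ne(\ell,c)\in\Lambda\times\RR^s$. This limit has a regular zero, so
some $G_j$ has a zero.

(ii) The maps $g$, $H$ and $H+F$ vanish only at $0$ exactly when
$|(H+F)(\bx)|\ge\kappa(|\bx|^2+|\bx|^D)$ for some $\kappa>0$. This
condition is open, and so is removability. Let $c$ be such that $g+c$
has no zero. If $H+F+r_j^2c$ had a zero $\bx_j$ for a sequence
$r_j\to0^+$, then $\bx_j/r_j$ would be bounded. Its limit points would
be zeros of $g+c$. So $(F,r^2c)\in\Omega_H$ for all small $r>0$.
\end{proof}

An irreducible real polynomial $\Theta$ on $\cJ$ is a \emph{wall} for
$H$ if it has a regular zero $F^*$ near which the points on one side of
$\{\Theta=0\}$ are stable and those on the other side are unstable.
Since it has a regular real zero, a wall is irreducible over $\CC$. Its
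real zeros near $F^*$ are Zariski dense among its complex zeros.

\begin{proposition}
\label{prop:wall}
For every $H$ in some non-empty open set, there is a wall of degree at
least $\Delta$.
\end{proposition}

\begin{proof}
Stability is a semi-algebraic condition on $(H,F)$. So, for each $H$,
the boundary of the stable set lies in the zero set of a non-zero
square-free polynomial $\Theta_0$, whose degree is at most a constant
$N_0$ independent of $H$. Every wall divides $\Theta_0$. Hence there
are at most $N_0$ walls, up to scalars.

A segment that joins interior points of the stable and unstable sets
meets the zero set of a wall. Otherwise, take a convex open
neighborhood of the segment on which no wall vanishes, and remove the
singular zeros of $\Theta_0$. These have codimension at least $2$, so
the remaining set is connected. Near each of its points, either almost
all points are stable or almost all are unstable. This alternative is
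locally constant, which is a contradiction.

Suppose now that the $H$ whose walls all have degree less than $\Delta$
form a dense set. Let $S_1\subset S_2\subset\cdots$ be finite sets as
in Proposition~\ref{prop:family}, with union dense in $\cB$. Fix $j$,
let $g_u$ be the family given for $S_j$, and put
$H_0=|\bx|^{D-2}g_{u^*}$. As $g_u$ is affine in $u$,
\[H_0(\bx)+g_u(\bx)=(1+|\bx|^{D-2})\,g_{u'}(\bx)\]
for some $u'$ on the segment $[u,u^*]$. So $H_0$ and $H_0+g_u$ vanish
only at $0$, for all $u\in\cB$.

Take $H$ in the dense set and close to $H_0$. Then take $F_0\in\cJ$
close to $0$ such that no wall vanishes at $F_0+g_{u^*}$. By
Lemma~\ref{lemma:stable}, for $u\in S_j$, the point $F_0+g_u$ is
interior to the stable set if $\psi(u)<0$, and interior to the unstable
set if $\psi(u)>0$. Consider the polynomials
$u\mapsto\Theta(F_0+g_u)$, where $\Theta$ runs over the walls, and
complete the list with constants. We obtain $N_0$ non-zero polynomials
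of degree less than $\Delta$. Their product has a zero on every segment
joining two points of $S_j$ at which $\psi$ has opposite signs.

Scale these polynomials to norm $1$ and let $j\to\infty$ along a
subsequence. We obtain non-zero polynomials
$\Theta_1,\ldots,\Theta_{N_0}$ in $u$, of degree less than $\Delta$.
Their product has a zero on all the segments above. By density, it
vanishes on $\{\psi=0\}$ near $u^*$.

Substitute $u_i=r_i^K$. The product now vanishes on an open piece of
the hyperplane $\sum_ir_i=k$. So some $\Theta_l(r_1^K,\ldots,r_k^K)$ is
divisible by $\sum_ir_i-k$. By symmetry, it is divisible by each of the
$K^k$ pairwise non-proportional polynomials $\sum_i\omega_ir_i-k$ with
$\omega_i^K=1$. But its degree is less than $K\Delta=K^k$, which is a
contradiction.
\end{proof}

It remains to pull such a wall back to the space of parameters without
losing degree. With the notation of \eqref{eq:split}, let
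$Z=\{\by\in\CC^t\mid h_{\by}=0\}$. Let $Z^\circ$ be the set of real
points of $Z$ at which $\by\mapsto h_{\by}$ is a submersion.

\begin{lemma}
\label{lemma:interior}
For each $H$, there is a proper algebraic subset $\Sigma_H$ of $\cJ$
with the following property. For every $\ff$ with leading part $H$ and
every $\by_0\in Z^\circ$ with $F_{\by_0}\notin\Sigma_H$, we have
$\by_0\in I_{\ff}$ if and only if $F_{\by_0}$ is stable.
\end{lemma}

\begin{proof}
If $F_0=F_{\by_0}$ is stable, then $\by_0\in I_{\ff}$ by continuity.
For the converse, apply Hardt's theorem to the subsets $\Omega_H$ and
$\cJ\times\{0\}$ of $\cJ\times\cA$. Let $\Sigma_H$ be the Zariski
closure of the boundaries of the pieces. Over a neighborhood of
$F_0\notin\Sigma_H$, we get a homeomorphism
$(F,h)\mapsto(F,\vartheta(F,h))$ such that
\[\vartheta(F,0)=0,\qquad
(F,\vartheta(F,h))\in\Omega_H\iff(F_0,h)\in\Omega_H.\]
If $F_0$ is unstable, there are therefore $h_j\to0$ with
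$(F_0,h_j)\in\Omega_H$.

Let $h\mapsto\by(h)$ be a continuous local section of
$\by\mapsto h_{\by}$ with $\by(0)=\by_0$. Take any small closed ball
centered at $0$ in $\cA$. For large $j$, the map
$h\mapsto\vartheta(F_{\by(h)},h_j)$ sends this ball into itself. By
Brouwer's theorem it has a fixed point $h$. Then
$(F_{\by(h)},h)\in\Omega_H$, that is, $\by(h)\notin\pi(\cV_\RR)$. As
the ball is arbitrarily small, $\by_0\notin I_{\ff}$.
\end{proof}

\begin{lemma}
\label{lemma:bertini}
Let $\Theta$ be a wall for $H$. For generic $\ff$ with leading part
$H$, the set $Z'=\{\by\in Z\mid\Theta(F_{\by})=0\}$ is irreducible, of
dimension $t-\dim\cA-1$. Moreover, every polynomial of degree less than
$\deg\Theta$ that vanishes on $Z'$ vanishes on $Z$.
\end{lemma}

\begin{proof}
The coordinates of $h_{\by}$ are generic polynomials in $\by$ of degree
$D$ or $D-1$. So $Z$ is a smooth irreducible complete intersection of
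dimension $t-\dim\cA\ge2$, and its set of points at infinity is
irreducible too. The coordinates $\varphi_1,\ldots,\varphi_l$ of
$F_{\by}$ are generic polynomials in $\by$ of degrees
$e_1,\ldots,e_l\ge1$. Number the coordinates $z_1,\ldots,z_l$ of $\cJ$
so that $\Theta$ involves $z_l$.

The variety $Z_0=Z\times\{\Theta=0\}$ is reduced and irreducible. Let
$Z_i$ be its subscheme defined by
$z_1=\varphi_1(\by),\ldots,z_i=\varphi_i(\by)$. For $i<l$, it dominates
$Z$, since one can solve $\Theta=0$ for $z_l$ at a generic point.
Consider the morphism on $Z_i$ given by $z_{i+1}$ and by the monomials
in $\by$ of degrees $1$ to $e_{i+1}$. Its image has dimension at least
$2$, and $Z_{i+1}$ is the preimage of a generic affine hyperplane. By
Bertini's theorem and induction, $Z_l$ is reduced and irreducible. This
is the divisor of $\Theta(F_{\by})$ on $Z$.

Let $e\ge\deg\Theta$ be the degree of $\Theta$ for the weights
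$e_1,\ldots,e_l$. For generic $\varphi_i$, the polynomial
$\Theta(F_{\by})$ has degree $e$, and its leading form does not vanish
at a chosen point at infinity of $Z$. So it cuts out no component at
infinity, and B\'ezout's theorem gives $\deg Z'=e\deg Z$. If a
polynomial $W$ vanishes on $Z'$ but not on $Z$, the same theorem gives
$\deg Z'\le\deg W\cdot\deg Z$. Hence $\deg W\ge e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\partial_{\ff}$ be the boundary of $I_{\ff}\cap Z^\circ$ in
$Z^\circ$. We call $\ff$ \emph{hard} if there is an open ball meeting
$\partial_{\ff}$ such that, for every $\by_1\in\partial_{\ff}$ in this
ball, each polynomial of degree less than $\Delta$ that vanishes on
$\partial_{\ff}$ near $\by_1$ also vanishes on $Z^\circ$ near $\by_1$.
This is a first-order condition, so the hard systems form a
semi-algebraic set.

Let $\ff$ be hard, and let $\Phi$ be a formula of degree less than
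$\Delta$. For each polynomial $W$ of $\Phi$, consider the points of
$\partial_{\ff}$ near which $W|_{\partial_{\ff}}$ vanishes everywhere
or nowhere. They form a dense open subset of $\partial_{\ff}$. Choose
$\by_1$ in the ball and in all these subsets. Then every polynomial of
$\Phi$ has constant sign on $Z^\circ$ near $\by_1$, so the truth value
of $\Phi$ is constant there. As $\by_1\in\partial_{\ff}$, the formula
$\Phi$ does not define $I_{\ff}$.

It remains to show that the hard systems contain a non-empty open set.
Take $H$ and a wall $\Theta$ as in Proposition~\ref{prop:wall}, with
its regular zero $F^*$. After moving $F^*$ slightly along
$\{\Theta=0\}$, we may assume that $\Sigma_H\subset\{\Theta=0\}$ near
$F^*$. Choose $F'\in\cJ$ with $\dd\Theta_{F^*}(F')\ne0$. Let $\ff^0$ be
the system \eqref{eq:split} in which $F_{\by}=F^*+y_tF'$ and $h_{\by}$
has the coordinates $y_1,\ldots,y_{\dim\cA}$. Its degree is at most
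$D$, and $\by\mapsto(h_{\by},\Theta(F_{\by}))$ has a regular zero at
$0$.

For every $\ff$ close to $\ff^0$ with the same $H$, this map has a
regular zero $\by_0$ close to $0$. By Lemma~\ref{lemma:interior}, near
$\by_0$, one side of $\{\Theta(F_{\by})=0\}$ in $Z^\circ$ lies in
$I_{\ff}$ and the other side is disjoint from $I_{\ff}$. So
$\partial_{\ff}$ coincides near $\by_0$ with $Z'\cap\RR^t$, which is
there a manifold of dimension $t-\dim\cA-1$. If $\ff$ is also generic
in the sense of Lemma~\ref{lemma:bertini}, each non-empty open piece of
this manifold is Zariski dense in $Z'$. Since $\deg\Theta\ge\Delta$,
that lemma shows that $\ff$ is hard.

Thus, for every $H$ in a non-empty open set, the hard systems with
leading part $H$ have non-empty interior among the systems with leading
part $H$. The semi-algebraic set of hard systems therefore has full
dimension, and we take for $\mathcal U$ its interior.
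\end{proof}

\end{document}
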